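\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem*{remark}{Remark}

\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\be}{\boldsymbol{\varepsilon}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}

\begin{document}

\title{AQUILA as Gradient Descent with a Delayed Relative Error:
A Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
AQUILA is a federated learning method in which devices quantize their
gradient innovations and skip uploads that are small compared with the last
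model update. Zhao et al.\ proved a descent theorem for it, together with an
$\mathcal{O}(1/K)$ rate for non-convex objectives and a linear rate under
the Polyak--{\L}ojasiewicz condition. This paper gives a shorter proof of
all three results. The skipping rule bounds the server's gradient error by a
multiple of its previous search direction, and completing one square turns
this bound into a potential inequality that contains both rates. The
argument needs no further hypotheses and lowers the constant $2\gamma\beta$
of the original analysis to $(1+\gamma)\beta$. The original theorems assume
that some device skips. A two-dimensional quadratic shows that this
hypothesis cannot be dropped, so their claimed extension to rounds without
skipping is false.
\end{abstract}

\section{Introduction}
\IEEEPARstart{U}{plink} traffic is a major cost of federated learning (FL).
It can be reduced by shortening messages, through quantization, or by
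omitting them, through lazy aggregation \cite{lag,laq}. AQUILA, due to Zhao
et al.\ \cite{aquila}, does both. Its main theoretical result is a one-round
descent theorem, from which two convergence rates are derived.

The proof in \cite{aquila} is elementary, but it makes a detour. It splits
the squared gradient error into a quantization part and a skipping part,
expands each over the devices, and then reassembles them in order to use the
skipping rule. The two rates are afterwards obtained by separate
computations. We estimate the whole error at once, before squaring it, and
use one potential throughout. The contributions are as follows.

\begin{itemize}
\item We prove the descent theorem of \cite{aquila} with one norm estimate
and one completed square. Each rate then takes two more lines. The only
outside fact used is the quadratic upper bound for smooth functions.
\item We replace the constant $2\gamma\beta$ by $(1+\gamma)\beta$, where
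$\beta$ is the skipping threshold and $\gamma\geqslant1$ is the constant of
Assumption~\ref{a3}. For $\gamma>1$ this admits larger thresholds.
\item We disprove the extension in \cite{aquila} to rounds in which no
device skips, and give a valid bound for runs that contain such rounds.
\end{itemize}

\section{Background and Related Works}
A set $\cM$ of $M$ devices minimizes $f=\frac1M\sum_{m\in\cM}f_m$ over
$\mathbb{R}^d$. We write $\|\cdot\|$ for the Euclidean norm. Device $m$ and
the server share a stored gradient $\bq_m^k$, with
$\bq_m^{-1}=\boldsymbol{0}$.

\begin{definition}[AQUILA]
Fix $\alpha>0$, $\beta\geqslant0$ and a quantizer $\cQ$. In round $k$,
device $m$ forms
\[
\begin{gathered}
\bv_m^k=\nabla f_m(\bt^k)-\bq_m^{k-1},\\
\Delta\bq_m^k=\cQ(\bv_m^k),\qquad \be_m^k=\bv_m^k-\Delta\bq_m^k.
\end{gathered}
\]
All devices upload in round $0$. For $k\geqslant1$, the set $\cM_c^k$ of
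skipping devices consists of those with
\begin{equation}\label{skip}
\|\Delta\bq_m^k\|^2+\|\be_m^k\|^2
\leqslant\frac{\beta}{\alpha^2}\|\bt^k-\bt^{k-1}\|^2.
\end{equation}
A skipping device keeps $\bq_m^k=\bq_m^{k-1}$, and any other device sets
$\bq_m^k=\bq_m^{k-1}+\Delta\bq_m^k$. The server takes the step
\[
\bt^{k+1}=\bt^k-\alpha\bq^k,\qquad
\bq^k=\frac1M\sum_{m\in\cM}\bq_m^k.
\]
\end{definition}

Put $r_k=\|\bt^k-\bt^{k-1}\|$ and $A=\frac1{2\alpha}-\frac L2$. Under
Assumptions~\ref{a1}--\ref{a3} below, and with $\cM_c^k\neq\varnothing$ in
the rounds concerned, the results of \cite{aquila} are these. Statement
numbers refer to the arXiv text.

\smallskip\noindent
\textbf{(A)} \emph{Descent} \cite[Theorem~2]{aquila}:
\[
f(\bt^{k+1})-f(\bt^k)\leqslant-\tfrac\alpha2\|\nabla f(\bt^k)\|^2
-Ar_{k+1}^2+\tfrac{\beta\gamma}{\alpha}r_k^2.
\]
\textbf{(B)} \emph{Non-convex rate} \cite[Corollary~1]{aquila}: if
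$\frac{\beta\gamma}{\alpha}\leqslant A$, then
\[
\min_{1\leqslant k\leqslant K}\|\nabla f(\bt^k)\|^2\leqslant
\frac{2}{\alpha K}\Big(f(\bt^1)-f^*+\tfrac{\beta\gamma}{\alpha}r_1^2\Big).
\]
\textbf{(C)} \emph{Linear rate} \cite[Theorem~3]{aquila}: if also
Assumption~\ref{a4} holds and
$\frac{\beta\gamma}{\alpha}\leqslant(1-\alpha\mu)A$, then
\[
f(\bt^{K+1})-f^*+Ar_{K+1}^2\leqslant
(1-\alpha\mu)^K\big(f(\bt^1)-f^*+Ar_1^2\big).
\]
In (C) it is understood that $\alpha\mu<1$, since the round count stated in
\cite{aquila} involves $\log(1-\alpha\mu)$.

\smallskip
\textbf{Related works on lazy aggregation.}
Chen et al.\ \cite{lag} introduced LAG, with skipping thresholds built from
past model differences. Their analysis already contains the completed square
used below, and our potential is their Lyapunov function with a single
difference term. LAQ \cite{laq} added quantization and put the quantization
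error into the skipping test. The same square underlies the short analysis
of PAGE \cite{page}; see \cite{lodhi} for a recent exposition. Errors that
are small relative to the current gradient are classical \cite{polyak}, as
is the passage from descent to a linear rate \cite{karimi}. None of these
ideas is ours.

The simplest general treatment of lazy aggregation that we know is the 3PC
theory of Richt\'arik et al.\ \cite{3pc}. It combines the completed square
with a recursion for the devices' errors. Its result for quantized lazy
uploads requires a contractive compressor, which AQUILA's quantizer is not
(Section~\ref{level}). We know of no proof of (A)--(C) other than the
original, and Table~\ref{tab} compares it with ours.

\begin{table}[t]
\centering
\caption{The original proof and the present one.}
\label{tab}
\begin{tabular}{l|l|l}
\toprule
Step & Zhao et al.\ \cite{aquila} & This paper\\
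\midrule
Error estimate & two parts, six-step chain & two inequalities\\
Descent & six-step chain & one square\\
Non-convex rate & re-indexed sum & potential $V^k$\\
Linear rate & separate potential & the same $V^k$\\
Constant & $2\gamma\beta$ & $(1+\gamma)\beta$\\
\bottomrule
\end{tabular}
\end{table}

\section{Device Selection and Quantization in AQUILA}
\subsection{The selection criterion as a relative test}
Since $r_k=\alpha\|\bq^{k-1}\|$, the step size cancels from \eqref{skip},
which becomes
\begin{equation}\label{rel}
\|\Delta\bq_m^k\|^2+\|\be_m^k\|^2\leqslant\beta\|\bq^{k-1}\|^2.
\end{equation}
Write $\bg^k=\nabla f(\bt^k)$. The error $\nabla f_m(\bt^k)-\bq_m^k$ equals
$\be_m^k$ if device $m$ uploads, and $\be_m^k+\Delta\bq_m^k$ if it skips.
Hence
\begin{equation}\label{err}
M(\bg^k-\bq^k)=\sum_{m\in\cM}\be_m^k+\sum_{m\in\cM_c^k}\Delta\bq_m^k.
\end{equation}
These two formulas and the server step are all that Section~\ref{theory}
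uses about the algorithm.

\subsection{The quantization level}\label{level}
The specific quantizer is needed only for the counterexample in
Section~\ref{noskip}. Set $\cQ(\boldsymbol{0})=\boldsymbol{0}$. For
$\bv\neq\boldsymbol{0}$, AQUILA takes $R=\|\bv\|_\infty$ and
\begin{gather}
b=\Big\lfloor\log_2\Big(\frac{R\sqrt d}{\|\bv\|}+1\Big)\Big\rfloor,
\qquad \tau=\frac1{2^b-1},\label{bits}\\
[\cQ(\bv)]_i=2\tau R\Big\lfloor\frac{v_i+R}{2\tau R}+\frac12\Big\rfloor-R.
\label{quant}
\end{gather}
Rule \eqref{bits} is \cite[Theorem~1]{aquila}. It is obtained by noting that
$(\|\bv\|-\tau R\sqrt d)^2$ vanishes at $\tau=\|\bv\|/(R\sqrt d)$, solving
for a real $b$, and rounding down. We have no shortening of that calculation
to offer.

For $d=2$ we have $1\leqslant R\sqrt2/\|\bv\|\leqslant\sqrt2$, so $b=1$ and
\begin{equation}\label{sign}
[\cQ(\bv)]_i=\begin{cases}R,&v_i\geqslant0,\\-R,&v_i<0.\end{cases}
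\end{equation}
In particular $\|\bv-\cQ(\bv)\|=\|\bv\|$ for $\bv=(1,0)$, so $\cQ$ is not
contractive.

\section{Theoretical Derivation and Analysis}\label{theory}
The assumptions are those of \cite{aquila}, except that smoothness is
required only of $f$ and not of each $f_m$.

\begin{assumption}\label{a1}
The gradient of $f$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}\label{a2}
The infimum $f^*$ of $f$ is finite.
\end{assumption}

\begin{assumption}\label{a3}
There is $\gamma\geqslant1$ such that, in every round with
$\cM_c^k\neq\varnothing$,
\[
\Big\|\sum_{m\in\cM}\be_m^k\Big\|^2\leqslant
\gamma\,\Big\|\sum_{m\in\cM_c^k}\be_m^k\Big\|^2.
\]
\end{assumption}

Throughout, let $\kappa=(1+\gamma)\beta$ and
\[
\delta^k=f(\bt^k)-f^*,\qquad
V^k=\delta^k+\tfrac\alpha2(1-\alpha L)\|\bq^{k-1}\|^2.
\]

\begin{lemma}[Delayed relative error]\label{lem}
Under Assumption~\ref{a3}, if $\cM_c^k\neq\varnothing$, then
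$\|\bg^k-\bq^k\|\leqslant\sqrt\kappa\,\|\bq^{k-1}\|$.
\end{lemma}

\begin{proof}
We have
\begin{align*}
M\|\bg^k-\bq^k\|
&\leqslant\sum_{m\in\cM_c^k}
\big(\sqrt\gamma\,\|\be_m^k\|+\|\Delta\bq_m^k\|\big)\\
&\leqslant M\sqrt{1+\gamma}\,\sqrt\beta\,\|\bq^{k-1}\|.
\end{align*}
The first line is \eqref{err} with Assumption~\ref{a3} and the triangle
inequality. The second applies Cauchy--Schwarz in $\mathbb{R}^2$ and
\eqref{rel} to each of the at most $M$ summands.
\end{proof}

\subsection{Convergence in the non-convex case}

\begin{theorem}\label{main}
Under Assumptions~\ref{a1}--\ref{a3}, if $\cM_c^k\neq\varnothing$, then
\begin{equation}\label{key}
V^{k+1}+\tfrac\alpha2\|\bg^k\|^2\leqslant
\delta^k+\tfrac{\alpha\kappa}{2}\|\bq^{k-1}\|^2.
\end{equation}
\end{theorem}

\begin{proof}
The quadratic upper bound for a function with $L$-Lipschitz gradient
\cite[Lemma~1.2.3]{nesterov} reads
\[
\delta^{k+1}\leqslant\delta^k-\alpha\langle\bg^k,\bq^k\rangle
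+\tfrac{\alpha^2L}{2}\|\bq^k\|^2.
\]
Adding $\frac\alpha2(1-\alpha L)\|\bq^k\|^2+\frac\alpha2\|\bg^k\|^2$ to both
sides gives
\begin{equation}\label{square}
V^{k+1}+\tfrac\alpha2\|\bg^k\|^2\leqslant
\delta^k+\tfrac\alpha2\|\bg^k-\bq^k\|^2.
\end{equation}
Now apply Lemma~\ref{lem}.
\end{proof}

\begin{corollary}\label{cor}
Let Assumptions~\ref{a1}--\ref{a3} hold, let $\kappa\leqslant1-\alpha L$,
and let $\cM_c^k\neq\varnothing$ for $1\leqslant k\leqslant K$. With
$\omega=\delta^1+\frac{\alpha\kappa}{2}\|\bq^0\|^2$,
\[
\sum_{k=1}^K\|\bg^k\|^2\leqslant\frac{2\omega}{\alpha}.
\]
Thus $\min_{1\leqslant k\leqslant K}\|\bg^k\|^2\leqslant\epsilon^2$ once
$K\geqslant2\omega/(\alpha\epsilon^2)$.
\end{corollary}

\begin{proof}
The right side of \eqref{key} is $\omega$ for $k=1$ and at most $V^k$ for
$k\geqslant2$. Sum over $k$ and use $V^{K+1}\geqslant0$.
\end{proof}

\subsection{Convergence under the Polyak--{\L}ojasiewicz condition}

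\begin{assumption}\label{a4}
There is $\mu>0$ with $\|\bg^k\|^2\geqslant2\mu\delta^k$ for all $k$.
\end{assumption}

\begin{theorem}\label{pl}
Let Assumptions~\ref{a1}--\ref{a4} hold, let $\alpha\mu<1$ and
$\kappa\leqslant(1-\alpha\mu)(1-\alpha L)$, and let
$\cM_c^k\neq\varnothing$ for $1\leqslant k\leqslant K$. Then
\[
V^{K+1}\leqslant(1-\alpha\mu)^KV^1.
\]
Thus, for $0<\epsilon<V^1$, we have $V^{K+1}\leqslant\epsilon$ once
$K\geqslant-\log(V^1/\epsilon)/\log(1-\alpha\mu)$.
\end{theorem}

\begin{proof}
By \eqref{key} and Assumption~\ref{a4}, for $1\leqslant k\leqslant K$,
\[
V^{k+1}\leqslant(1-\alpha\mu)\delta^k
+\tfrac{\alpha\kappa}{2}\|\bq^{k-1}\|^2
\leqslant(1-\alpha\mu)V^k.\qedhere
\]
\end{proof}

\begin{remark}[Compared to the original statements]
From $r_k=\alpha\|\bq^{k-1}\|$ and $\kappa\leqslant2\gamma\beta$ we get
\[
V^k=\delta^k+Ar_k^2,\qquad
\tfrac{\alpha\kappa}{2}\|\bq^{k-1}\|^2\leqslant
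\tfrac{\beta\gamma}{\alpha}r_k^2.
\]
So \eqref{key} implies (A). The parameter conditions in (B) and (C) are
$2\gamma\beta\leqslant1-\alpha L$ and
$2\gamma\beta\leqslant(1-\alpha\mu)(1-\alpha L)$, which imply ours. Hence
Corollary~\ref{cor} and Theorem~\ref{pl} contain (B) and (C), constants
included, and allow $\beta$ to be larger by the factor $2\gamma/(1+\gamma)$.
The one-round inequality also listed in \cite[Theorem~3]{aquila} is (A) with
Assumption~\ref{a4} substituted.
\end{remark}

\begin{remark}[What remains of the original proof]
Both proofs combine smoothness with a bound on the gradient error, and the
saving lies in how that bound is proved and used. The bound itself cannot be
avoided. For $f=\frac L2\|\cdot\|^2$, \eqref{square} is an equality, so
\eqref{key} is equivalent to the conclusion of Lemma~\ref{lem}.
\end{remark}

\section{Counterexample and Discussion}\label{noskip}
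\subsection{Rounds in which no device skips}
Theorems~2 and~3 of \cite{aquila} assume $\cM_c^k\neq\varnothing$. However,
the proof of its Corollary~1 asserts that the case $\cM_c^k=\varnothing$ is
covered too, and its Corollary~2 is meant to justify this. (The wording of
that corollary speaks of all devices skipping, but its formula and proof
concern $\cM_c^k=\varnothing$. The case $\cM_c^k=\cM$ falls under
Theorem~\ref{main}.) The following example refutes the extension. It traps
the iterates on a line, as in the counterexamples of Karimireddy et al.\
\cite{karimireddy} for sign descent. For a related failure of error feedback
with sign compression, see \cite{smirnova}.

\begin{proposition}\label{counter}
Let $d=2$, $f_m(\bt)=\frac12\|\bt\|^2$ for all $m$, $\bt^0=(1,0)$,
$0<\alpha\leqslant1$ and $0\leqslant\beta<\frac32$. Under the quantizer
\eqref{bits}--\eqref{quant}, no device ever skips and
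$\|\bg^k\|^2\geqslant\frac12$ for every $k$.
\end{proposition}

\begin{proof}
All devices behave alike, so we omit $m$. Put $\one=(1,1)$ and $u_0=1$, and
let $u_{k+1}$ be $(1-\alpha)u_k$ for even $k$ and $(1-\alpha)u_k+\alpha$ for
odd $k$. Then $u_k\in[0,1]$, and $u_k>0$ for even $k$. We show by induction
that nobody skips in round $k$ and that
\[
\bt^k=(u_k,u_k-1),\qquad
\bq^k=\begin{cases}u_k\one,&k\text{ even},\\
(u_k-1)\one,&k\text{ odd}.\end{cases}
\]
For $k=0$ this follows from \eqref{sign}. If it holds for $k$, the server
step gives $\bt^{k+1}=(u_{k+1},u_{k+1}-1)$, and the next innovation is
$\bv^{k+1}=\bt^k-\bq^k-\alpha\bq^k$. We apply \eqref{sign} to it.
\begin{itemize}
\item For even $k$, $\bv^{k+1}=(-t,-1-t)$ with $t=\alpha u_k>0$. So
$\Delta\bq^{k+1}=-(1+t)\one$ and $\be^{k+1}=(1,0)$.
\item For odd $k$, $\bv^{k+1}=(1+t,t)$ with $t=\alpha(1-u_k)\geqslant0$. So
$\Delta\bq^{k+1}=(1+t)\one$ and $\be^{k+1}=(0,-1)$.
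\end{itemize}
In both cases
\[
\|\Delta\bq^{k+1}\|^2+\|\be^{k+1}\|^2\geqslant3>2\beta
\geqslant\beta\|\bq^k\|^2.
\]
Every device therefore uploads, and $\bq^{k+1}=\bt^{k+1}-\be^{k+1}$ has the
required form. Finally, $\|\bg^k\|^2=u_k^2+(1-u_k)^2\geqslant\frac12$.
\end{proof}

Here Assumptions~\ref{a1}--\ref{a4} hold with $L=\mu=1$, the third one
vacuously, and every pair $(\alpha,\beta)$ allowed in (B) or (C) is covered.
So neither rate holds without the hypothesis $\cM_c^k\neq\varnothing$.

The error in the proof of \cite[Corollary~2]{aquila} is one of sign. An
upper bound for $\|\bt^{k+1}-\bt^k\|^2$, obtained from Young's inequality,
is multiplied by the negative number $\frac L2-\frac1{2\alpha}$.

\subsection{A bound for arbitrary runs}
Let $\be^k=\frac1M\sum_{m\in\cM}\be_m^k$, and let $\mathcal{N}$ be the set
of rounds $1\leqslant k\leqslant K$ with $\cM_c^k=\varnothing$.

\begin{proposition}
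Under Assumptions~\ref{a1}--\ref{a3} and $\kappa\leqslant1-\alpha L$,
\[
\sum_{k=1}^K\|\bg^k\|^2\leqslant\frac{2\omega}{\alpha}
+\sum_{k\in\mathcal{N}}\|\be^k\|^2.
\]
Moreover, Theorems~\ref{main} and~\ref{pl} and Corollary~\ref{cor} remain
true if rounds with $\cM_c^k=\varnothing$ are allowed whenever
$\|\be^k\|^2\leqslant\kappa\|\bq^{k-1}\|^2$.
\end{proposition}

\begin{proof}
Inequality \eqref{square} holds in every round. For $k\in\mathcal{N}$,
\eqref{err} gives $\bg^k-\bq^k=\be^k$. Hence \eqref{key} holds after adding
$\frac\alpha2\|\be^k\|^2$ to its right side, and it holds unchanged if
$\|\be^k\|^2\leqslant\kappa\|\bq^{k-1}\|^2$. The proofs of
Corollary~\ref{cor} and Theorem~\ref{pl} now apply.
\end{proof}

In Proposition~\ref{counter} the extra sum equals $K$, while the left side
is at least $K/2$. The extra term is therefore needed, up to a factor of
two.

\section{Conclusions and Future Work}
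Under the hypotheses of Zhao et al., AQUILA is gradient descent with an
error bounded by $\sqrt{(1+\gamma)\beta}$ times the length of its previous
search direction. This fact and one completed square give their descent
theorem and both rates. The guarantee is conditional, since it needs
Assumption~\ref{a3} and fails in general when no device skips. A natural
next step is to choose the quantization level so that the relative error
bound holds in every round, and to determine how many bits this costs.

\end{document}
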